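# Decidable Terminological Reasoning with Stratified Number Restrictions on Regular Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchheit, Donini and Schaerf proved that satisfiability of $\mathcal{ALCNR}$-knowledge bases with general inclusions is decidable. Their number restrictions count direct fillers, and unrestricted counting along composed roles is known to be undecidable once inclusions are present. We extend their theorem to a language with number restrictions on regular paths, nominals, and conjunction, union and difference of role names, but without inverse roles. Only upper bounds other than zero are constrained. Their paths must be nonempty, and a graph $\Gamma$ on disjoint concept names prescribes which kinds of objects a path may cross when a given kind is counted.

We prove that satisfiability is decidable if and only if $\Gamma$ is acyclic. In the acyclic case, satisfiable knowledge bases have finite models. The problem is 2EXPTIME-complete when $\Gamma$ is part of the input, and EXPTIME-complete for fixed $\Gamma$ and unary numbers. As an application, we determine exactly which finite sets of role chains can be admitted in the number restrictions of $\mathcal{ALCN}$ while keeping concept satisfiability with respect to a TBox decidable.

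## 1. Introduction

A terminological knowledge base (KB) has a TBox, which relates concepts to each other, and an ABox, which describes named individuals. Its users need four services:

1. *KB-satisfiability*: deciding whether the KB has a model;
2. *Concept Satisfiability*: deciding whether a concept is nonempty in some model;
3. *Subsumption*: deciding whether one concept is contained in another in all models;
4. *Instance Checking*: deciding whether an individual belongs to a concept in all models.

Buchheit, Donini, and Schaerf (1993) showed that all four are decidable for $\mathcal{ALCNR}$, a language with complements, number restrictions and role conjunction, even when the TBox contains arbitrary cyclic inclusions. Their calculus decides KB-satisfiability in nondeterministic exponential time and produces finite models.

This theorem has since been strengthened in several ways. The problem is EXPTIME-complete, also with qualified number restrictions and inverse roles (Tobies, 2001). It is EXPTIME-complete as well for $\mathcal{ZOQ}$, which has nominals and allows regular expressions over roles in quantifiers (Calvanese, Eiter, & Ortiz, 2009). It is decidable for $\mathcal{SROIQ}$, which has role compositions in axioms (Horrocks, Kutz, & Sattler, 2006).

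In all these languages a number restriction still looks just one step ahead. It can bound the number of makers of a product, but not the number of different makers of all its direct and indirect components. Counting along composed roles is decidable for isolated concepts (Baader & Sattler, 1999; Grandi, 2002, 2003). Under general inclusions, however, counting along $P\circ P$ already suffices to describe a grid. The positive results we know of in the presence of inclusions concern counting on transitive roles (see Section 4).

We show that counting along regular paths and general inclusions can be combined. We fix a directed graph $\Gamma$ on pairwise disjoint concept names, called *sorts*. An edge $S\to S'$ permits an upper bound on objects of sort $S'$ that are reached through objects of sort $S$. Upper bounds other than zero must use nonempty paths that respect $\Gamma$. Lower bounds, quantifiers, counting of direct fillers and terminological cycles are unrestricted. The language has no inverse roles. Our results are the following.

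- KB-satisfiability is decidable exactly when $\Gamma$ is acyclic (Theorem 3.12). In that case every satisfiable KB has a model of at most doubly exponential size (Theorem 3.8).
- For each acyclic $\Gamma$ with at least one edge, the problem is 2EXPTIME-complete with binary numbers and EXPTIME-complete with unary numbers. If the acyclic graph is part of the input, it is 2EXPTIME-complete under both codings.
- For acyclic $\Gamma$, problems 2–4 are decidable for all star-free query concepts, including those that do not respect $\Gamma$ (Corollary 3.10).
- In plain $\mathcal{ALCN}$, without sorts, counting along a finite set of role chains keeps concept satisfiability with respect to a TBox decidable exactly when the chains do not overlap cyclically (Theorem 4.1). For distinct role names, $P\circ P'$ and $P\circ P\circ P'$ can be counted, whereas $P\circ P'\circ P$ cannot.

The empty graph already covers $\mathcal{ALCNR}$, and $\mathcal{ZOQ}$ without its Self construct. Our theorem does not subsume the results on inverse roles or on counting over transitive roles. In fact, a single inverse-functional role causes undecidability as soon as $\Gamma$ has an edge (Proposition 3.13).

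Section 2 defines the language and the condition on KBs. Section 3 gives the decision method, its complexity, and the matching negative results. Section 4 compares the method with earlier ones and derives the classification of role chains. Section 5 discusses what remains open.

## 2. Preliminaries

We introduce concepts and roles first, and then the knowledge bases associated with a sort graph.

### 2.1 Concept Languages

Let $A$ range over concept names, $P$ over role names, $a$ over individuals, and $n$ over positive integers. *Steps* $U$, *roles* $R$ and *concepts* $C$ are given by

$$
\begin{aligned}
U &\longrightarrow P \mid U\sqcap U \mid U\sqcup U \mid U\setminus U\\
R &\longrightarrow U \mid id(C) \mid R\circ R \mid R\sqcup R \mid R^*\\
C &\longrightarrow A \mid \top \mid \{a\} \mid \neg C \mid C\sqcap C \mid (\geq n\,R).
\end{aligned}
$$

An interpretation $\mathcal I$ has a nonempty domain $\Delta^{\mathcal I}$. It maps concept names to subsets, role names to binary relations, and individuals to elements. The Boolean operators, composition and reflexive-transitive closure have their usual meaning. A *nominal* $\{a\}$ denotes $\{a^{\mathcal I}\}$, and a *test* $id(C)$ denotes the identity on $C^{\mathcal I}$. We call $e$ an *$R$-filler* of $d$ if $(d,e)\in R^{\mathcal I}$. The concept $(\geq n\,R)$ denotes the elements with at least $n$ different $R$-fillers. Thus we count endpoints, not paths.

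Besides $\bot$ and $C\sqcup D$, we use the abbreviations

$$
\begin{aligned}
(\leq n\,R)&=\neg(\geq n{+}1\,R)\quad(n\geq0), & R{:}C&=R\circ id(C),\\
\exists R.C&=(\geq 1\,R{:}C), & \forall R.C&=\neg\exists R.\neg C .
\end{aligned}
$$

Restrictions on roles $R{:}C$ are the usual qualified number restrictions. A concept is *Boolean* if it contains no number restriction, and *star-free* if it contains no ${}^*$.

### 2.2 Knowledge Bases

A KB $\Sigma=\langle\mathcal T,\mathcal A\rangle$ consists of a finite set $\mathcal T$ of inclusions $C\sqsubseteq D$ and a finite set $\mathcal A$ of assertions $C(a)$ and $R(a,a')$. Models are defined as usual. We do not assume unique names, since $\{a\}\sqcap\{a'\}\sqsubseteq\bot$ expresses distinctness where it is wanted.

Expand all abbreviations. An occurrence of a concept in $\Sigma$, possibly inside a test, is *negative* if it lies under an odd number of complements, where the left side of an inclusion counts as one complement. Otherwise it is *positive*. An *upper bound* of $\Sigma$ is a negative occurrence of some $(\geq n\,R)$ with $n\geq2$. In particular, a quantifier is never an upper bound.

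A role is a regular expression whose letters are steps and tests, so it defines a set of *words*. A word with $p$ steps has positions $0,\dots,p$. Position $i$ is *marked* by a concept name $S$ if the letter $id(S)$ occurs after exactly $i$ steps.

**Definition 2.1** A *sort graph* is a finite directed graph $\Gamma$, possibly with loops, whose vertices are concept names, called *sorts*. A word with $p$ steps *respects* $\Gamma$ if

- $p=1$, or
- $p\geq2$, position $p$ is marked by a sort $S'$, and each of the positions $1,\dots,p-1$ is marked by some sort $S$ with $S\to S'$ in $\Gamma$.

A *$\Gamma$-KB* is a KB that contains $S\sqcap S'\sqsubseteq\bot$ for all distinct sorts, and in which every word of the role of every upper bound respects $\Gamma$. It is *stratified* if $\Gamma$ is acyclic.

Nothing is required of position $0$, and the sorts need not cover the domain. The condition is syntactic, and can be checked by an inclusion test between regular languages. Every $\mathcal{ALCNR}$-KB is a $\Gamma$-KB for the empty graph.

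**Example 2.2** Let $\Gamma$ have the edges $\mathtt{Part}\to\mathtt{Firm}$, $\mathtt{Firm}\to\mathtt{Country}$ and $\mathtt{Part}\to\mathtt{Country}$, and put
$$R=(\mathtt{COMPONENT}{:}\mathtt{Part})^*\circ(\mathtt{MAKER}{:}\mathtt{Firm}).$$
Together with disjointness of the sorts, the following inclusions form a stratified KB:

$$
\begin{aligned}
\mathtt{Part}&\sqsubseteq\exists\mathtt{MAKER}.\mathtt{Firm}\sqcap\forall\mathtt{COMPONENT}.\mathtt{Part}\\
\mathtt{Firm}&\sqsubseteq\exists\mathtt{SITE}.\mathtt{Country}\sqcap\exists\mathtt{USES}.\mathtt{Part}\\
\mathtt{Country}&\sqsubseteq\exists\mathtt{EXPORTS}.\mathtt{Certified}\\
\mathtt{Certified}&\sqsubseteq\mathtt{Part}\sqcap(\geq3\,R)\sqcap(\leq5\,R)\sqcap(\leq2\;R\circ(\mathtt{SITE}{:}\mathtt{Country})).
\end{aligned}
$$

A certified part and its components at any depth involve three to five makers altogether, located in at most two countries. The inclusions run cyclically through all three sorts, although $\Gamma$ has no cycle. $\square$

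Problems 2–4 reduce to KB-satisfiability or its complement by adding $C(a')$, $(C\sqcap\neg D)(a')$ or $(\neg C)(a)$, where $a'$ is new. We therefore study KB-satisfiability. Corollary 3.10 deals with star-free queries whose addition violates Definition 2.1.

## 3. Decidability Result

Subsection 3.1 characterizes satisfiability of stratified KBs by finite certificates. Subsection 3.2 derives the algorithm and the complexity bounds. Subsection 3.3 shows that acyclicity is necessary.

### 3.1 The method and its correctness

We start with the customary renaming of subconcepts. A KB is *normal* if its ABox is empty and its inclusions have the forms
$$B\sqsubseteq B',\qquad B\sqsubseteq(\geq n\,R),\qquad B\sqsubseteq(\leq n\,R),$$
where $B$, $B'$ and all tested concepts are Boolean. To avoid degenerate cases, we also require that it mention an individual and contain the tautology $\top\sqsubseteq(\geq1\,id(\top))$.

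**Lemma 3.1 (Normal form)** *From any KB $\Sigma$ one can compute in polynomial time a normal KB $\Sigma'$ such that every model of $\Sigma'$ is a model of $\Sigma$, and every model of $\Sigma$ becomes one of $\Sigma'$ by interpreting the new names. If $\Sigma$ is a $\Gamma$-KB, so is $\Sigma'$.*

*Proof.* Rewrite $C(a)$ as $\{a\}\sqsubseteq C$ and $R(a,a')$ as $\{a\}\sqsubseteq\exists R.\{a'\}$. Working from the inside out, replace each occurrence of a concept $(\geq n\,R)$ by a new name $A$. Add $A\sqsubseteq(\geq n\,R)$ if the occurrence is positive, and $\neg A\sqsubseteq(\leq n{-}1\,R)$ if it is negative.

A role depends monotonically on its tests, and $(\geq n\,R)$ depends monotonically on $R$. Hence after each replacement the new KB entails the old one. Conversely, $A$ can be interpreted as the concept it replaces. Polarities and marks are unchanged. Finally, add the required tautologies. $\square$

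Fix a normal KB $\Sigma$. Let $O$ be its set of individuals and $N\geq1$ its largest number. A *label* is a set of concept names and individuals of $\Sigma$. It determines the truth value of every Boolean concept of $\Sigma$. Likewise, a set $\beta$ of role names determines the truth value of every step, and no step is true in $\emptyset$. In an interpretation, $\lambda(d)$ denotes the label of $d$, and $\beta(d,e)$ the set of role names of $\Sigma$ that relate $d$ to $e$.

For each inclusion with a number restriction on a role $R$, take a nondeterministic automaton of polynomial size for the words of $R$, with initial state $q_R$. Let $Q$ be the disjoint union of the state sets. We use the following notions.

- $q\xrightarrow{\lambda,\beta}q'$ means that $q'$ can be reached from $q$ by reading tests true in $\lambda$ and then one step true in $\beta$.
- $q$ *accepts* $\lambda$ if a final state can be reached from $q$ by reading tests true in $\lambda$.
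- A *run from $(d_0,q_0)$ to $d_p$* is a sequence $(d_0,q_0),\dots,(d_p,q_p)$, with $p\geq0$, such that $q_i\xrightarrow{\lambda(d_i),\beta(d_i,d_{i+1})}q_{i+1}$ for $i<p$ and $q_p$ accepts $\lambda(d_p)$.
- $\mathit{Fil}(d,q)$ is the set of elements to which there is a run from $(d,q)$.

Thus $\mathit{Fil}(d,q_R)$ is the set of $R$-fillers of $d$.

These sets may be infinite, and we record only a bounded part of each. Well-order the domain, and let $F(d,q)$ consist of the first $N+1$ elements of $\mathit{Fil}(d,q)$, or all of them if there are fewer.

Given a finite set $D_0$ of elements, the *cost* of a run is the pair $(\sharp\{i<p\mid d_i\in D_0\},\,p)$. Costs are ordered lexicographically. For $z\in\mathit{Fil}(d,q)$, let $\mu(d,q,z)$ be the least cost of a run from $(d,q)$ to $z$, and let $\mathit{lev}(d,q,z)$ be its first component.

**Lemma 3.2 (Records)** *Let $z\in F(d,q)$. Then $\mathit{lev}(d,q,z)\leq|D_0||Q|$. Moreover, unless $z=d$ and $q$ accepts $\lambda(d)$, there are $d'$ and $q'$ such that*

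1. *$q\xrightarrow{\lambda(d),\beta(d,d')}q'$ and $z\in F(d',q')$;*
2. *$\mu(d',q',z)<\mu(d,q,z)$;*
3. *$\mathit{lev}(d',q',z)\leq\mathit{lev}(d,q,z)$, with strict inequality if $d\in D_0$.*

*Proof.* A run of least cost repeats no pair, which gives the bound. Outside the excepted case it has a second pair $(d',q')$, and its tail proves 2 and 3. We have $z\in\mathit{Fil}(d',q')\subseteq\mathit{Fil}(d,q)$. At most $N$ elements of the larger set precede $z$, so $z\in F(d',q')$. $\square$

Choose one such pair $(d',q')$ for each $(d,q,z)$ concerned, and let $\mathit{Succ}(d)$ collect the elements $d'$ chosen for $d$. Put $F(d)=\bigcup_qF(d,q)$ and $b=|Q|(N+1)$. Both $F(d)$ and $\mathit{Succ}(d)$ have at most $b$ elements.

For the rest of this subsection, $\Sigma$ is a normal $\Gamma$-KB and $\Gamma$ is acyclic. The *rank* of a sort is the number of edges of a longest path of $\Gamma$ ending in it. The *height* $h$ of $\Gamma$ is the largest rank, or $0$ if there are no sorts. The rank of a label is the largest rank of a sort in it, or $0$ if there is none. An element has the rank of its label. We write $rk$ for all these ranks. Definition 2.1 has the following consequence, which is all we shall use of it.

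> $(*)$ Let $B\sqsubseteq(\leq n\,R)$ be in $\Sigma$, with $n\geq1$. In any interpretation with disjoint sorts, every run $(d_0,q_R),\dots,(d_p,q_p)$ has $p\geq1$ and $rk(d_i)<rk(d_p)$ for $0<i<p$.

We describe elements by finite objects called types. Recorded fillers are represented by *colours*. Different colours guarantee different elements, and this takes care of lower bounds. For upper bounds, an element also carries the full types of its recorded fillers of higher rank. This recursion stops after $h$ rounds. The colours are the numbers $1,\dots,K$, where
$$K=(|O|+b+1)(b+1)^{h+1}.$$

Types are defined by downward induction on rank. A *type* is a tuple $t=(c_t,\lambda_t,\ell_t,\Pi_t)$ in which

- $c_t$ is a colour;
- $\lambda_t$ is a label satisfying all inclusions $B\sqsubseteq B'$ of $\Sigma$, and we put $rk(t)=rk(\lambda_t)$;
- $\ell_t$ is a partial function from pairs of a state and a colour to $\{0,\dots,K|Q|\}$, and we put $F_t(q)=\{c\mid\ell_t(q,c)\text{ is defined}\}$;
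- $\Pi_t$ is a bundle of types of rank greater than $rk(t)$.

Here a *bundle* is a set $X$ of types with pairwise different colours such that $\Pi_s\subseteq X$ for all $s\in X$. Every type must satisfy two conditions.

- **(T1)** If $B\sqsubseteq(\geq n\,R)$ is in $\Sigma$ and $B$ is true in $\lambda_t$, then $|F_t(q_R)|\geq n$. The same holds with $\leq$ in both places.
- **(T2)** If $|F_t(q)|\leq N$ and $q$ accepts $\lambda_t$, then $c_t\in F_t(q)$.

An *obligation* of $t$ is a triple $(t,q,c)$ with $c\in F_t(q)$. It asks for a run to an element of colour $c$. Its *level* is $\ell_t(q,c)$ and its rank is that of $t$. It is *fulfilled* if $q$ accepts $\lambda_t$ and $c=c_t$.

Let $G$ be a bundle. Its members are called *constants*, and each will be realized by a single element. An *expansion* of a type $t$ is a triple $E=(X,\beta,\nu)$. Here $X$ is a bundle, $\beta$ assigns a set of role names to each $s\in X$, and $\nu$ assigns to each unfulfilled obligation $(t,q,c)$ an obligation $(s,q',c)$ with $s\in X$. We require the following.

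- **(E1)** If $|F_t(q)|\leq N$, $s\in X$ and $q\xrightarrow{\lambda_t,\beta(s)}q'$, then $F_s(q')\subseteq F_t(q)$.
- **(E2)** If $s\in X$, $rk(s)>rk(t)$ and $c_s\in F_t(q)$ for some $q$, then $s\in\Pi_t$.
- **(E3)** If $\nu(t,q,c)=(s,q',c)$, then $q\xrightarrow{\lambda_t,\beta(s)}q'$ and $\ell_s(q',c)\leq\ell_t(q,c)$. The inequality is strict if $t\in G$.

For a set $\mathcal H$ of types, an *$\mathcal H$-expansion* is one with $X\subseteq\mathcal H$. An obligation is *final* if it is fulfilled or its type is a constant. A *route* of length $p$ is a sequence of obligations $\theta_0,\dots,\theta_p$ of types in $\mathcal H$ such that, for $i<p$, the obligation $\theta_i$ is not final and some $\mathcal H$-expansion of its type maps it to $\theta_{i+1}$.

A *certificate* for $\Sigma$ is a pair $(G,\mathcal H)$, where $G\subseteq\mathcal H$ is a bundle, such that

- **(C1)** each individual occurs in the label of exactly one type of $\mathcal H$, and that type is in $G$;
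- **(C2)** each type of $\mathcal H$ has an $\mathcal H$-expansion;
- **(C3)** each obligation of a type of $\mathcal H$ has a route to a final obligation.

**Proposition 3.3 (Extraction)** *If $\Sigma$ is satisfiable, it has a certificate.*

*Proof.* Take a model $\mathcal I$ and its sets $F(d,q)$. Write $d\leadsto z$ if $z\in F(d)$ and $rk(z)>rk(d)$. Let $\Pi(d)$ be the set of elements reachable from $d$ by one or more moves $\leadsto$. For a set $Y$ of elements, put
$$Y^\uparrow=Y\cup\bigcup_{y\in Y}\Pi(y),\qquad \mathit{Env}(Y)=Y^\uparrow\cup\bigcup_{y\in Y^\uparrow}F(y).$$
A $\leadsto$-path has at most $h$ moves. Hence $|Y^\uparrow|\leq|Y|(b+1)^h$ and $|\mathit{Env}(Y)|\leq|Y|(b+1)^{h+1}$.

Let $O^{\mathcal I}$ be the set of named elements. Apply Lemma 3.2 with $D_0=(O^{\mathcal I})^\uparrow$. Then all levels are at most $K|Q|$. Fix an injective colouring $\chi_0$ of $\mathit{Env}(O^{\mathcal I})$.

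A *view* is a pair $(d,\chi)$, where $\chi$ is an injective partial colouring of the domain that extends $\chi_0$ and is defined on $\mathit{Env}(\{d\})$. By downward induction on rank, define
$$tp(d,\chi)=\bigl(\chi(d),\ \lambda(d),\ \ell,\ \{tp(z,\chi)\mid z\in\Pi(d)\}\bigr),$$
where $\ell(q,\chi(z))=\mathit{lev}(d,q,z)$ for $z\in F(d,q)$, and $\ell$ is undefined elsewhere. This is well defined because $\mathit{Env}(\{z\})\subseteq\mathit{Env}(\{d\})$ for $z\in\Pi(d)$. It depends only on the restriction of $\chi$ to $\mathit{Env}(\{d\})$.

The last component is a bundle, since $\chi$ is injective and $\Pi(z)\subseteq\Pi(d)$ for $z\in\Pi(d)$. Conditions (T1) and (T2) hold because $|F(d,q)|=\min(|\mathit{Fil}(d,q)|,N+1)$, so that $F(d,q)=\mathit{Fil}(d,q)$ whenever $|F(d,q)|\leq N$. Thus $tp(d,\chi)$ is a type.

Let $\mathcal H$ be the set of types of views, and let $G=\{tp(g,\chi_0)\mid g\in D_0\}$, which is a bundle. If $d\in D_0$, then $tp(d,\chi)=tp(d,\chi_0)$ for every view $(d,\chi)$. This gives (C1). Conversely, if $tp(d,\chi)\in G$, then $\chi(d)=\chi(g)$ for some $g\in D_0$, and so $d\in D_0$.

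For (C2), let $t=tp(d,\chi)$. Restrict $\chi$ to $\mathit{Env}(O^{\mathcal I}\cup\{d\})$, and extend the restriction to an injective colouring $\chi'$ of $\mathit{Env}(O^{\mathcal I}\cup\{d\}\cup\mathit{Succ}(d))$. This set has at most $K$ elements, so there are enough colours. We still have $t=tp(d,\chi')$. Define
$$X=\{tp(y,\chi')\mid y\in\mathit{Succ}(d)^\uparrow\},\qquad\beta(tp(y,\chi'))=\beta(d,y).$$
Let $\nu$ map an unfulfilled obligation $(t,q,\chi'(z))$ to $(tp(d',\chi'),q',\chi'(z))$, where $(d',q')$ is the pair chosen for $(d,q,z)$. The set $X$ is a bundle, and we check the three conditions for $s=tp(y,\chi')\in X$.

- Under the premises of (E1), $F(y,q')\subseteq\mathit{Fil}(y,q')\subseteq\mathit{Fil}(d,q)=F(d,q)$. Applying $\chi'$ gives the conclusion.
- Under the premises of (E2), injectivity of $\chi'$ gives $y\in F(d)$. Hence $d\leadsto y$ and $s\in\Pi_t$.
- (E3) follows from points 1 and 3 of Lemma 3.2.

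This expansion passes from the triple $(d,q,z)$ to a triple with smaller $\mu$. Induction on $\mu$, for all views at once, proves (C3). $\square$

We turn to the converse. Using one element and one expansion per type would satisfy the upper bounds, but it could pass an obligation around a cycle forever. Making fresh copies at every step would break the upper bounds, since different paths must reach the same copy. We therefore index copies by a vector of counters, one per rank. A move from an element of rank $r$ leaves all counters above $r$ unchanged.

Fix a certificate $(G,\mathcal H)$. Let $Z\geq1$ be the number of obligations of its types, and put $M=Z(Z+1)$. For $-1\leq j\leq h$, call an obligation *$j$-final* if it is final or has rank greater than $j$. Every obligation is $(-1)$-final, and $h$-final means final.

A *$j$-route* is a route of length at most $Z$ whose last member, and no earlier one, is $j$-final. Every obligation starts a $j$-route: take a shortest route given by (C3) and cut it at its first $j$-final member.

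There is a single, empty, *$(-1)$-schedule*. For $j\geq0$, a *$j$-schedule* is a list of $M$ *entries* $(\gamma_i,\mathcal K_i)$, indexed by $i\in\mathbb Z_M$. Here $\gamma_i$ assigns an $\mathcal H$-expansion to each type of rank $j$ in $\mathcal H$, and $\mathcal K_i$ is a $(j-1)$-schedule.

A *clock* is a vector $k=(k_0,\dots,k_j)\in\mathbb Z_M^{j+1}$. At clock $k$, a $j$-schedule *selects* an expansion for each type $t$ of rank $r\leq j$. This is $\gamma_{k_j}(t)$ if $r=j$, and otherwise the expansion that $\mathcal K_{k_j}$ selects at $(k_0,\dots,k_{j-1})$. Put
$$\mathit{tick}_r(k)=(0,\dots,0,\ k_r+1,\ k_{r+1},\dots,k_j).$$
Neither the selected expansion nor $\mathit{tick}_r(k)$ depends on $k_0,\dots,k_{r-1}$.

An *execution* of a $j$-schedule starts from an obligation $\theta$ and a clock $k$. As long as $\theta$ is not $j$-final, it moves to $\nu(\theta)$ and $\mathit{tick}_{rk(\theta)}(k)$, using the expansion selected for the type of $\theta$ at $k$. The schedule is *terminating* if its executions from all obligations and all clocks are finite.

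**Lemma 3.4 (Scheduling)** *For every $j$-route $\theta_0,\dots,\theta_p$ there is a terminating $j$-schedule whose execution from $\theta_0$ and the zero clock ends in $\theta_p$. In particular, a terminating $h$-schedule exists.*

*Proof.* We use induction on $j$. For $j=-1$, both $j$-routes and executions have length $0$.

Let $j\geq0$, and consider only entries $(\gamma,\mathcal K)$ with $\mathcal K$ terminating. Such entries exist by (C2) and the induction hypothesis. An entry acts on obligations as follows. Execute $\mathcal K$ from $\theta$ and the zero clock, obtaining $\theta'$. If $\theta'$ is $j$-final, it is the result. Otherwise $\theta'$ has rank exactly $j$ and is not final, and the result is its image under the expansion given by $\gamma$.

This action fixes every $j$-final obligation. A list of entries acts by composition. An execution of a $j$-schedule from the zero clock performs the actions of its entries in order, because each move from rank $j$ advances $k_j$ and resets the lower counters.

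For any $j$-route $\pi$, there is a list $w(\pi)$ of at most $Z$ entries that maps its first member to its last. To obtain it, cut $\pi$ after each move from an obligation of rank $j$. Each piece is a $(j-1)$-route followed by one such move, except that the last piece may lack this move. The induction hypothesis supplies $\mathcal K$ for the $(j-1)$-route, and we choose $\gamma$ to make the remaining move, if there is one.

Now begin with the list $w(\pi)$ for the given route. If the current list maps some obligation to a $\theta$ that is not $j$-final, append $w(\pi')$ for a $j$-route $\pi'$ from $\theta$. This decreases the number of obligations whose image is not $j$-final. After at most $Z$ rounds all images are $j$-final, and the list has at most $M$ entries. Pad it to length $M$.

All executions of the resulting schedule from the zero clock are finite, and the one from $\theta_0$ ends in $\theta_p$. Suppose that some execution from another clock were infinite. Since each $\mathcal K_i$ is terminating, it would make infinitely many moves from rank $j$. After at most $M$ of them the clock would be zero, a contradiction. $\square$

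Fix a terminating $h$-schedule. For $t\in\mathcal H$ and $k\in\mathbb Z_M^{h+1}$, put
$$
[t,k]=\begin{cases}(t,\ (0,\dots,0))&\text{if }t\in G,\\ (t,\ (0,\dots,0,k_{rk(t)},\dots,k_h))&\text{otherwise.}\end{cases}
$$
The *canonical interpretation* $\mathcal J$ is defined as follows.

1. Its domain is the set of all $[t,k]$.
2. An element $(t,k)$ has label $\lambda_t$ and colour $c_t$. By (C1), each individual occurs in the label of exactly one element, and it denotes that element.
3. For an element $e=(t,k)$, let $(X_e,\beta_e,\nu_e)$ be the expansion selected for $t$ at $k$, and let $k^e=\mathit{tick}_{rk(t)}(k)$. The $P$-fillers of $e$ are the elements $[s,k^e]$ with $s\in X_e$ and $P\in\beta_e(s)$.

**Theorem 3.5** *The canonical interpretation of a certificate is a model of $\Sigma$.*

*Proof.* The inclusions between Boolean concepts hold by the definition of types. In particular the sorts are disjoint, so $(*)$ applies to $\mathcal J$.

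*Inclusions $B\sqsubseteq(\geq n\,R)$.* By (T1), it suffices to show that for every element $e=(t,k)$ and every obligation $\theta=(t,q,c)$ there is a run from $(e,q)$ to an element of colour $c$. While $\theta$ is unfulfilled, replace it by $\nu_e(\theta)=(s,q',c)$, and replace $e$ by $[s,k^e]$. If this process stops, it yields the required run by (E3).

Suppose it does not stop. Levels never increase, and they decrease at every move from a constant. So from some point on there are no constants, and hence no final obligations. Zeroing the counters below the current rank affects neither selection nor ticking. The remaining sequence of obligations is therefore that of an infinite execution of the schedule, which is impossible.

*Inclusions $B\sqsubseteq(\leq n\,R)$.* Let $e_0\in B^{\mathcal J}$. Consider any run $(e_0,q_0),\dots,(e_p,q_p)$ with $q_0=q_R$, and let $t_i$ be the type of $e_i$. By (T1), $|F_{t_0}(q_0)|\leq n\leq N$. Applying (E1) along the run and (T2) at its end, we get
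$$c_{t_p}\in F_{t_p}(q_p)\subseteq\dots\subseteq F_{t_0}(q_0).\tag{1}$$
For $n=0$, this shows that no run exists.

Let $n\geq1$. By $(*)$, we have $p\geq1$ and $rk(t_i)<rk(t_p)$ for $0<i<p$. We claim that
$$t_p\in X_{e_0}\quad\text{and}\quad e_p=[t_p,k^{e_0}].\tag{2}$$

No step is true in $\emptyset$, so $t_{i+1}\in X_{e_i}$ and $e_{i+1}=[t_{i+1},k^{e_i}]$ for all $i<p$. In particular $t_p\in X_{e_{p-1}}$. Suppose that $t_p\in X_{e_i}$, where $0<i<p$. By (1) and (E2), $t_p\in\Pi_{t_i}$. Since $t_i$ belongs to the bundle $X_{e_{i-1}}$, so does $t_p$. Downward induction gives $t_p\in X_{e_0}$, and also $t_p\in\Pi_{t_i}$ for all $0<i<p$.

If $t_p\in G$, the second half of (2) is immediate. Otherwise none of $t_1,\dots,t_{p-1}$ is in $G$, because $G$ is a bundle. The clock of $e_p$ then arises from $k^{e_0}$ by ticks at ranks below $rk(t_p)$ and by zeroing counters below $rk(t_p)$. These operations preserve the counters from $rk(t_p)$ upwards. This proves (2).

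The members of $X_{e_0}$ have different colours. By (2), an $R$-filler of $e_0$ is therefore determined by its colour. By (1), at most $n$ colours are possible. $\square$

**Theorem 3.6 (Correctness)** *A normal stratified KB is satisfiable if and only if it has a certificate.*

*Proof.* Combine Proposition 3.3 and Theorem 3.5. $\square$

### 3.2 Termination and complexity of the method

Let $m\geq2$ be the size of the input, including $\Gamma$. Then $h\leq m$ and $K\leq(mN)^{O(h+1)}$.

**Lemma 3.7** *Types, bundles and expansions have descriptions of length polynomial in $m$ and $K$. Their defining conditions can be checked in time polynomial in $m$ and $K$.*

*Proof.* Describe a bundle by a table with one row for each of its at most $K$ members. The row of $s$ lists $c_s$, $\lambda_s$, $\ell_s$ and the colours of the members of $\Pi_s$. Since colours identify members, the table determines the bundle by downward induction on rank. A type $t$ needs the table of $\Pi_t$ and one more row. An expansion needs the table of $X$, at most $K$ values of $\beta$, and at most $K|Q|$ values of $\nu$. All conditions are direct checks on these tables. $\square$

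**Theorem 3.8 (Decidability and finite models)** *Let $\Gamma$ be acyclic of height $h$, and let $\Sigma$ be a $\Gamma$-KB of size $m$ whose numbers are at most $N\geq1$. Satisfiability of $\Sigma$ can be decided in deterministic time*
$$2^{(mN)^{O(h+1)}}.$$
*If $\Sigma$ is satisfiable, it has a model whose size obeys the same bound. In particular, satisfiability of stratified KBs is in 2EXPTIME, even with binary numbers and with $\Gamma$ as part of the input.*

*Proof.* Normalize $\Sigma$. Enumerate the bundles $G$ in which each individual occurs in exactly one label. For each of them, let $\mathcal H$ initially consist of $G$ and all types whose labels contain no individual. Repeatedly delete a type that violates (C2) or (C3) with respect to the current $\mathcal H$. Testing (C3) is a reachability problem on obligations. Accept if, for some $G$, the process ends without having deleted a member of $G$.

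On acceptance, $(G,\mathcal H)$ is a certificate. Conversely, if $(G,\mathcal H')$ is a certificate, no member of $\mathcal H'$ is ever deleted, because its expansions and routes remain available in every superset of $\mathcal H'$. By Theorem 3.6 the algorithm is correct.

By Lemma 3.7, its running time is exponential in a polynomial of $m$ and $K$. So is the size $|\mathcal H|M^{h+1}$ that bounds the canonical interpretation, since $Z\leq|\mathcal H|K|Q|$. The last claim follows from $N\leq2^m$ and $h\leq m$. $\square$

Either large numbers or a large height suffices to force the second exponential.

**Theorem 3.9 (Lower bounds)** *Satisfiability of star-free stratified KBs is 2EXPTIME-hard in each of the following cases:*

1. *$\Gamma$ is part of the input, and every number restriction other than a quantifier has the form $(\leq1\,R)$;*
2. *$\Gamma$ is any fixed acyclic graph with an edge, and numbers are written in binary.*

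*Proof.* Alternating exponential space equals 2EXPTIME (Chandra, Kozen, & Stockmeyer, 1981). We may therefore reduce from acceptance by an alternating machine that works within $2^n$ cells, with $n\geq1$ given in unary. We assume that the machine starts in an existential state at cell $0$ of a blank tape, its input being built into its states. We also assume that all its computations halt, and that each nonhalting configuration has two numbered transitions.

An instance of a concept name $\mathtt{Conf}$ carries, by means of concept names, exactly one state, one scanned symbol, one written symbol, one choice in $\{1,2\}$, and an $n$-bit head position. Polynomially many $\mathcal{ALC}$-inclusions express the following.

- Rejecting states do not occur, and all $\mathtt{NEXT}$-fillers are in $\mathtt{Conf}$.
- In a nonhalting state, the chosen transition determines the written symbol, and the state and head position of all $\mathtt{NEXT}$-fillers. The position is updated by the usual inclusions for a binary counter.
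- In a nonhalting state there is a $\mathtt{NEXT}$-filler. If the new state is universal, there is one for each choice.

An individual $a$ in $\mathtt{Conf}$ has the initial state and position. It remains to give each instance of $\mathtt{Conf}$ reachable from $a$ a tape that is blank at $a$, agrees with the scanned symbol, and is updated correctly along $\mathtt{NEXT}$. Once this is done, every model yields an accepting computation tree, because all computations halt. In both constructions below, an accepting tree also yields a model, with each universal configuration represented once per choice.

*Case 1.* Order the sorts as $\mathtt{Conf},T_0,\dots,T_n$, with an edge from each sort to all later ones. A tape is stored as a binary tree of depth $n$.

- Each instance of $\mathtt{Conf}$ has exactly one $P_i$-filler and exactly one $P'_i$-filler, both in $T_i$, for $0\leq i\leq n$.
- For $i<n$, each instance of $T_i$ has exactly one filler for each of two role names $V_0,V_1$, and these fillers are in $T_{i+1}$.
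- Each instance of $T_n$ carries exactly one tape symbol.

For chains $u,v$ of these roles, write $u\downarrow v$ for $(\leq1\;u\sqcup v)$, where each step is followed by the test for the sort of its fillers. If bit $i+1$ of the head position is $x$, where $0\leq i<n$, we require
$$P_i\circ V_x\downarrow P_{i+1},\qquad P'_i\circ V_x\downarrow P'_{i+1},\qquad P_i\circ V_{1-x}\downarrow P'_i\circ V_{1-x}.$$
Every instance of $\mathtt{Conf}$ also satisfies $\mathtt{NEXT}\circ P_0\downarrow P'_0$. Its $P_n$-filler carries the scanned symbol, and its $P'_n$-filler carries the written symbol. All these upper bounds respect $\Gamma$.

The content of cell $x_1\cdots x_n$ is the symbol reached by $P_0\circ V_{x_1}\circ\dots\circ V_{x_n}$. A universal quantification over $P_0$ followed by $n$ copies of $V_0\sqcup V_1$ makes the tape of $a$ blank. The trees below the $P_0$-filler and the $P'_0$-filler share every subtree that branches off the path to the head. So the second tree is the updated tape, and it is the tape of every $\mathtt{NEXT}$-filler.

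To build a model from an accepting tree, interpret $T_i$ as the set of functions from $\{0,1\}^{n-i}$ to tape symbols, and let $V_x$ fix the first argument to $x$.

*Case 2.* Let $S\to S'$ be an edge, and require $\mathtt{Conf}\sqsubseteq S$. Instances of $S'$ are *cells*, each carrying an $n$-bit address and one symbol. An instance of $\mathtt{Conf}$ has at least one $\mathtt{OLD}$-filler and at least one $\mathtt{NEW}$-filler. All fillers of these roles are cells with the head address, carrying the scanned and the written symbol, respectively. Its $\mathtt{REST}_i$-fillers are cells whose address differs from the head position in bit $i$.

Put $U=\mathtt{REST}_1\sqcup\dots\sqcup\mathtt{REST}_n$ and $V=\mathtt{OLD}\sqcup U$, and require
$$\mathtt{Conf}\sqsubseteq(\geq2^n\,V)\sqcap\bigl(\leq2^n\ ((\mathtt{NEXT}{:}S)\circ(V{:}S'))\sqcup U\sqcup\mathtt{NEW}\bigr).$$
With the usual $\mathcal{ALC}$-inclusions, generate below $a$ a binary tree of depth $n$ along a new role. Its inner nodes are in $S$, and its leaves are blank cells with all $2^n$ addresses. Let $R$ be the chain leading to the leaves, with the sort tests inserted, and assert $(\leq2^n\,R\sqcup V)(a)$. The $V$-fillers of $a$ are then exactly one blank cell per address.

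Suppose an instance $d$ of $\mathtt{Conf}$ has exactly one $V$-filler per address. Its $2^n-1$ fillers of $U$ and one filler of $\mathtt{NEW}$ exhaust the displayed upper bound. Each $\mathtt{NEXT}$-filler of $d$ has at least $2^n$ fillers of $V$, so it has exactly these cells. This is the required update.

To build a model from an accepting tree, take one cell for each pair of an address and a symbol, and leave all other sorts empty. $\square$

Star-free assertions need not respect the sort graph at all.

**Corollary 3.10 (Star-free queries)** *Satisfiability of a stratified KB $\Sigma$ together with finitely many arbitrary star-free assertions $C(a)$ is in 2EXPTIME. Hence so are problems 2–4 for stratified KBs and star-free concepts.*

*Proof.* Let $m$ be the size of the whole input. Lemmas 3.1 and 3.2 do not require stratification. Take a model of the normal form of the input, apply Lemma 3.2 with $D_0=\emptyset$, and remove $(d,e)$ from every role name whenever $e\notin\mathit{Succ}(d)$. This creates no new run. By induction on $\mu$, every $z\in F(d,q)$ is still reached from $(d,q)$. So the result is again a model.

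Its out-degree is at most $b$. The elements within $m$ role edges of a named element therefore number at most $2^{m^{O(1)}}$. Whether the star-free assertions hold depends only on the labels of these elements and on the edges leaving those at distance less than $m$.

Enumerate all interpretations $\mathcal B$ of the input names, up to this size, that satisfy the star-free assertions. For each one, extend $\Sigma$ by pairwise distinct new individuals naming the elements of $\mathcal B$. State their labels, both positively and negatively. For those at distance less than $m$ from an input individual, also state their exact sets of $P$-fillers, using role assertions and concepts $\forall P.(\{a_1\}\sqcup\dots\sqcup\{a_r\})$.

By the two preceding paragraphs, the input is satisfiable if and only if one of these KBs is. They are $\Gamma$-KBs of exponential size, and there are doubly exponentially many of them. Theorem 3.8 decides each in doubly exponential time. $\square$

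### 3.3 Limits of decidability

The negative results use the domino problem. Given a finite set of tiles with horizontal and vertical matching relations, it is undecidable whether $\mathbb Z^2$ can be tiled (Berger, 1966). By compactness, this is equivalent to tiling $\mathbb N^2$. The use of number restrictions on compositions to enforce a grid is due to Baader and Sattler (1999). We need a version in which the counted paths may be far apart.

We identify a composition of role names with a word, and call it a *chain*. A chain $u$ *overlaps* a chain $v$, written $u\triangleright v$, if $u=xy$ and $v=yz$ for nonempty words $x,y,z$. The case $u=v$ is allowed. For a finite set $W$ of chains of length at least two, $\mathcal{ALCN}(W)$ is $\mathcal{ALC}$ with unqualified number restrictions on role names and on the members of $W$.

**Lemma 3.11 (Grid)** *If $\triangleright$ has a cycle in $W$, then satisfiability of $\mathcal{ALCN}(W)$-concepts with respect to $\mathcal{ALCN}(W)$-TBoxes is undecidable.*

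*Proof.* Repeat a cycle of length $g$ periodically, obtaining chains $w_i=x_iy_i$ with $w_{i+1}=y_iz_i$ for $i\geq0$. Each word $x_0\cdots x_{i-1}w_i$ is a prefix of the next, so these words converge to $\alpha=x_0x_1x_2\cdots$. Number the cuts between the letters of $\alpha$ from $0$, and let $\alpha_n$ be the letter between cuts $n$ and $n+1$. The chain $w_i$ occurs between the cuts $l_i=|x_0\cdots x_{i-1}|$ and $r_i=l_i+|w_i|$, and
$$l_0=0,\qquad l_i<l_{i+1}<r_i<r_{i+1}.$$

Both $\alpha$ and the family of occurrences have period $l_g$. Let $p$ be any positive multiple of $l_g$, and let $\kappa$ be the largest length of a chain in $W$. Call $n$ *active* if $n+1$ is congruent to some $r_i$ modulo $l_g$. For $n+1\geq r_0$, this holds exactly when $n+1$ is one of the $r_i$.

The TBox has three families of concept names, each partitioning the domain: the tiles, names $L_n$ indexed modulo $p$, and names $D_j$ indexed modulo $\kappa+1$. It contains the finitely many inclusions
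$$L_n\sqcap D_j\sqsubseteq\exists\alpha_n.(L_{n+1}\sqcap D_j)\sqcap\exists\alpha_n.(L_{n+1}\sqcap D_{j+1}),\tag{3}$$
$$L_{l_i}\sqsubseteq(\leq|w_i|{+}1\ \,w_i).\tag{4}$$
Universal quantifications constrain the $\alpha_n$-fillers of an element of $L_n\sqcap D_j$ as follows. If $n$ is not active, those in $D_j$ have the same tile as the element. If $n$ is active, those in $D_j$ have a horizontally matching tile, and those in $D_{j+1}$ have a vertically matching tile. We show that $L_0\sqcap D_0$ is satisfiable with respect to this TBox if and only if a tiling exists.

Given a tiling $\tau$ of $\mathbb Z^2$, take the domain $\mathbb N^2$. Put $(n,j)$ in $L_n\sqcap D_j$, with $\alpha_n$-edges to $(n+1,j)$ and $(n+1,j+1)$. Give it the tile $\tau(\mathit{act}(n)-j,\,j)$, where $\mathit{act}(n)$ counts the active numbers below $n$. All inclusions hold.

Conversely, take a model and an element of $L_0\sqcap D_0$. Choose functions $f_0,f_1$ giving the two fillers required by (3). For a bit string $u$, let $d(u)$ be the element obtained by applying them as $u$ dictates. We claim that $d(u)=d(v)$ whenever $u$ and $v$ have length $r_i$ and the same number of ones.

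It suffices to treat strings that differ by exchanging the two bits adjacent to a cut $n$, where $0<n<r_i$. Let $j\leq i$ be least with $n<r_j$. Then $l_j<n<r_j$, so both strings reach the same element after $l_j$ bits. By (3), this element has $w_j$-fillers in $|w_j|+1$ different $D$-concepts. By (4), it has exactly one in each. The two strings thus reach the same element after $r_j$ bits, and their remaining bits agree. This proves the claim.

Let $\tau(x,y)$ be the tile of $d(u)$, for any $u$ of length $r_{x+y}$ with $y$ ones. Between two consecutive cuts $r_i$, only the last move is active. Extending $u$ to the next such cut by $0\cdots00$ and by $0\cdots01$ shows that $\tau(x,y)$ matches $\tau(x+1,y)$ horizontally and $\tau(x,y+1)$ vertically. $\square$

We can now state the main result in full.

**Theorem 3.12 (Dichotomy)** *Let $\Gamma$ be a sort graph. Satisfiability of $\Gamma$-KBs is decidable if and only if $\Gamma$ is acyclic. For acyclic $\Gamma$, it is EXPTIME-complete with unary numbers. For acyclic $\Gamma$ with at least one edge, it is 2EXPTIME-complete with binary numbers.*

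*Proof.* The statements for acyclic graphs follow from Theorems 3.8 and 3.9, together with the EXPTIME-hardness of $\mathcal{ALC}$ with general inclusions (Schild, 1991).

Suppose that $\Gamma$ has a simple cycle $S_0\to\dots\to S_{p-1}\to S_0$, where $p\geq1$. Apply the construction of Lemma 3.11 to $W=\{PP\}$. Here $l_g=1$, so this $p$ is admissible. Use $S_n$ as $L_n$, and add disjointness of all sorts. Replace (4) by
$$S_n\sqsubseteq\bigl(\leq3\ (P{:}S_{n+1})\circ(P{:}S_{n+2})\bigr).$$
With the assertion $(S_0\sqcap D_0)(a)$, this is a $\Gamma$-KB. The fillers supplied by (3) pass the added tests, and the other sorts can be empty. Both directions of the reduction therefore remain valid. $\square$

The absence of inverse roles is also essential.

**Proposition 3.13** *If $\Gamma$ has an edge, satisfiability of $\Gamma$-KBs over interpretations in which one given role name $P$ is inverse-functional is undecidable.*

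*Proof.* By Theorem 3.12, we may assume that the edge is $S\to S'$ with $S\neq S'$. Make $S$ nonempty. Give each of its instances exactly one $P_1$-filler and one $P_2$-filler, both in $S$, and exactly one $P$-filler, in $S'$. Add
$$S\sqsubseteq\bigl(\leq1\ \ ((P_1{:}S)\circ(P_2{:}S)\circ(P{:}S'))\sqcup((P_2{:}S)\circ(P_1{:}S)\circ(P{:}S'))\bigr).$$
Since $P$ is injective, the functions $P_1$ and $P_2$ commute on $S$. Add inclusions that assign tiles to $S$ and enforce the two matching relations along $P_1$ and $P_2$. Every model then induces a tiling of $\mathbb N^2$. Conversely, a tiling gives a model in which $S$ is $\mathbb N^2$ and $P$ is a bijection onto a disjoint copy $S'$. $\square$

## 4. Relation to previous work

We first place the result and its proof among earlier ones. We then consider restricting the counted chains themselves, in place of the sorts they cross.

### 4.1 Reasoning Techniques

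Buchheit et al. (1993) obtain finite models by letting a blocked variable reuse the successors of a variable with the same concepts. This preserves the number of direct fillers. It need not preserve the number of fillers of a composition, which depends on the successors that different objects share. The bundles $\Pi_t$ record this sharing, and acyclicity of $\Gamma$ keeps the record finite.

The closest work is that of Baader and Sattler (1999), who introduced number restrictions on composed roles. They proved concept satisfiability decidable for $\mathcal{ALCN}(\circ)$, also with unions and intersections of chains of equal length. They proved it undecidable when transitive closure in quantifiers, or arbitrary intersection of chains, is added. Grandi (2002, 2003) obtained decidability for $\mathcal{ALCQ}(\circ)$ and $\mathcal{ALCN}(\circ,\sqcup)$, and undecidability with inverse roles. These positive results do not allow general inclusions. Corollary 3.10 extends those for composition and union to reasoning with respect to any stratified KB. It does not cover intersections of chains. Related undecidability results for paths and counting in SHACL are given by Pareti, Konstantinidis, Mogavero, and Norman (2020).

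Agreements between chains of functional roles are also undecidable under general inclusions (Baader, Bürckert, Nebel, Nutt, & Smolka, 1993). An agreement between $u$ and $v$ can be written as $\exists u.\top\sqcap\exists v.\top\sqcap(\leq1\,u\sqcup v)$. Theorem 3.8 therefore gives decidability for agreements that respect an acyclic sort graph.

Counting on transitive roles is decidable under suitable restrictions on role hierarchies and inverses (Kazakov, Sattler, & Zolin, 2007; Kaminski & Smolka, 2009; Gutiérrez-Basulto, Ibáñez-García, & Jung, 2017). These results are incomparable with ours. There the counted objects may also be crossed, but the paths are not arbitrary regular expressions.

In the $\mathcal Z$ family, regular expressions occur in quantifiers only, and reasoning relies on forest-like models (Calvanese et al., 2009; Bednarczyk, 2024). Finite models for $\mathcal{ZOQ}$ were obtained by Bednarczyk and Kieroński (2022). Stratified KBs can force different paths to meet in unnamed elements throughout a model, so ordinary unravelling does not apply to them.

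Several of our tools are borrowed. Type elimination goes back to Pratt (1979). Fulfilling eventualities in turn, with several copies of a type, is familiar from deterministic dynamic logic (Ben-Ari, Halpern, & Pnueli, 1982). The appending argument in Lemma 3.4 follows the greedy construction of synchronizing words. The tape in Theorem 3.9(1) is updated by path copying, as in persistent search trees (Sarnak & Tarjan, 1986). What the present proof adds is the combination of coloured records with one counter per rank, which lets eventualities be fulfilled without separating paths that must meet.

Stratified sorts are also a known source of decidability in first-order logic (Abadi, Rabinovich, & Sagiv, 2010). There the function symbols are stratified, so that only finitely many ground terms exist. Here existential requirements may cycle through the sorts, as in Example 2.2.

### 4.2 Sorts versus Role Chains

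Sorts need not be supplied by the author of a KB. For counting along chains they can be introduced automatically, and this accounts for every decidable case.

**Theorem 4.1** *Let $W$ be a finite set of chains of length at least two. Satisfiability of $\mathcal{ALCN}(W)$-concepts with respect to $\mathcal{ALCN}(W)$-TBoxes is decidable if and only if $\triangleright$ has no cycle in $W$. The same holds with qualified number restrictions.*

*Proof.* Lemma 3.11 gives one direction. Assume that $\triangleright$ is acyclic on $W$. Let $\mathcal P$ be a nonempty finite set containing the role names of $W$ and of the input, and let $\kappa\geq1$ bound the lengths in $W$. For $x\in\mathcal P^\kappa$ and a word $y$, let $x\cdot y$ consist of the last $\kappa$ letters of $xy$.

Introduce a new sort $S_x$ for each $x\in\mathcal P^\kappa$. The graph $\Gamma$ has an edge $S_{x\cdot y}\to S_{x\cdot w}$ whenever $x\in\mathcal P^\kappa$, $w\in W$, and $y$ is a nonempty proper prefix of $w$.

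We first show that $\Gamma$ is acyclic. Otherwise it has an infinite path $S_{x_0}\to S_{x_1}\to\cdots$. For each $i$, there are nonempty words $y_i,z_i$ such that $y_iz_i\in W$, the word $x_i$ ends in $y_i$, and $x_{i+1}=x_i\cdot z_i$. In the infinite word $x_0z_0z_1\cdots$, every cut from $\kappa$ onwards thus lies strictly inside an occurrence of a member of $W$. Since lengths are bounded, it also lies strictly inside an occurrence that is maximal under containment.

Take a maximal occurrence between cuts $l$ and $r$, with $r\geq\kappa$. There is a maximal occurrence between cuts $l'$ and $r'$ with $l'<r<r'$. Maximality of the first gives $l<l'$, so the first chain overlaps the second. Repeating this argument yields an infinite $\triangleright$-path in the finite set $W$, a contradiction.

Given a concept $C$ and a TBox, form a KB by asserting $C(a)$. Add inclusions saying that the sorts partition the domain, and add $S_x\sqsubseteq\forall P.S_{x\cdot P}$ for all $x$ and all $P\in\mathcal P$. Replace each counted chain $w=P_1\cdots P_p$ of $W$ by
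$$\bigsqcup_{x\in\mathcal P^\kappa}(P_1{:}S_{x\cdot P_1})\circ(P_2{:}S_{x\cdot P_1P_2})\circ\dots\circ(P_p{:}S_{x\cdot w}).$$
The result is a $\Gamma$-KB. Under the added inclusions, the displayed role is equivalent to $w$. So every model of the new KB is a model of the original TBox in which $C$ is nonempty.

Conversely, let $\mathcal I$ be such a model of the original TBox. Take the domain $\Delta^{\mathcal I}\times\mathcal P^\kappa$. Give $(d,x)$ the concept names of $d$ and the sort $S_x$, and give it a $P$-edge to $(e,x\cdot P)$ for each $(d,e)\in P^{\mathcal I}$. For every chain $w$, the map $e\mapsto(e,x\cdot w)$ is a bijection from the $w$-fillers of $d$ to those of $(d,x)$. By induction on concepts, qualified restrictions included, $d$ and $(d,x)$ satisfy the same concepts of the original language. Interpreting $a$ as an instance of $C$, we obtain a model of the new KB.

Theorem 3.8 now gives decidability. $\square$

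This theorem omits role conjunction for a reason. If all edges belong to both $P$ and $P'$, then $P\circ P'$ behaves like $P\circ P$, and the grid of Lemma 3.11 reappears. Sorts constrain objects and not edges, which is why Theorem 3.12 can retain the role conjunction of $\mathcal{ALCNR}$.

## 5. Discussion

The decidability theorem for $\mathcal{ALCNR}$, together with its finite model property, extends to counting along regular paths whenever the upper bounds respect an acyclic sort graph. No cyclic sort graph can be admitted. For the designer of a KB, the condition can be checked by inspecting the upper bounds alone. Since satisfiable stratified KBs have finite models, the answer to a satisfiability test does not depend on whether infinite domains are allowed.

The algorithm enumerates all types, and it serves to establish the complexity bounds. A goal-directed calculus that builds only the bundles it needs would be more suitable for implementation.

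Several questions are not settled here. For a graph without edges and binary numbers, our bounds leave the full language between EXPTIME and 2EXPTIME. We have not treated upper bounds on roles that admit the empty path, the Self construct, or intersections of paths. Theorem 4.1 does not cover role assertions. Finally, Proposition 3.13 rules out unrestricted counting on inverse roles, but leaves open the case in which inverse roles occur only in quantifiers.
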